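# A square-root exponent for memory/query tradeoffs in high-accuracy feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of separation queries needed to find an $\epsilon$-ball hidden in the unit ball of $\mathbb R^d$, when $\epsilon\le e^{-d}$ and the algorithm has $d^{1+\delta}\log\frac1\epsilon$ bits of memory. Yu and Blanchard proved that randomized algorithms need $(d\log\frac1\epsilon)^{\tilde\Omega(d^{(1-\delta)/8})}$ queries. In the same model, and for the same range of parameters, we raise this bound to $(d\log\frac1\epsilon)^{\tilde\Omega(d^{(1-\delta)/2})}$. The main step is a direct-sum argument: an algorithm that bypasses many layers of our instance must pay for all of them at the same time.

We complement this with an algorithm for time-consistent oracles. For small enough $\epsilon$, it lowers the exponent of recursive cutting planes from $d^{1-\delta}$ to $O(d^{(1-\delta)/2})$. The two exponents now agree up to logarithmic factors, although they concern different classes of oracles.

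## 1 Introduction

In the *feasibility problem*, an unknown convex set $Q$ lies in the unit ball of $\mathbb R^d$ and contains a ball of radius $\epsilon$. A learner must find a point of $Q$ using a separation oracle. Write $L=\log(1/\epsilon)$. At high accuracy, cutting-plane methods attain the optimal $O(dL)$ queries with $O(d^2L)$ bits of memory [NY83, BZJ23b]. Gradient descent uses $O(dL)$ bits and $O(1/\epsilon^2)$ queries.

**Earlier tradeoffs.** Woodworth and Srebro [WS19] asked what is achievable between these extremes. For convex optimization, Marsden, Sharan, Sidford and Valiant [MSSV22] proved that small memory costs a polynomial factor in queries. Their bound was strengthened in [BZJ23a, CP23, MNS26]. For feasibility with $\epsilon\ge e^{-d^{o(1)}}$, Blanchard [Bla24] proved lower bounds polynomial in $1/\epsilon$.

**Exponentially small accuracy.** Suppose the memory is $d^{1+\delta}L$ bits. The recursive cutting-plane method of Blanchard, Zhang and Jaillet [BZJ23b] makes $(dL)^{O(d^{1-\delta})}$ queries. It requires a *time-consistent* oracle, meaning that repeated queries receive the same answer. Yu and Blanchard [YB26] proved a lower bound of $(dL)^{\tilde\Omega(d^{(1-\delta)/8})}$ for randomized algorithms and adaptive oracles. To our knowledge, these are the best published bounds. At linear memory, they leave the following question.

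> *Where between $d^{1/8}$ and $d$ does the exponent lie?*

**Our contribution.** Our main result raises the exponent of the lower bound to its fourth power.

**Theorem 1.** *Let $d$ be sufficiently large, $\epsilon\le e^{-d}$ and $\delta\in[0,1]$. A randomized algorithm with at most $d^{1+\delta}L$ bits of memory that solves the feasibility problem with probability $2/3$ must make*
$$(dL)^{\Omega\left(d^{(1-\delta)/2}/\log^3 d\right)}$$
*queries. If $\delta>0$ is fixed, or if $L\ge d^2$, the factor $\log^3d$ can be replaced by $\sqrt{\log d}$.*

As in [YB26], the hard oracle is adaptive. Its only state is a pointer into a fixed list of convex sets containing $Q$. Our second result reaches the same exponent from above.

**Theorem 2.** *Let $d$ be sufficiently large, let $1\le P\le\sqrt d$ be an integer, and let $L\ge P^3\log^2d$. For time-consistent oracles, a deterministic algorithm solves the feasibility problem with $O(d^2L/P^2)$ bits and $(dL)^{O(P)}$ queries.*

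For $L\ge d^{3/2}\log^2d$ and memory of order $d^{1+\delta}L$, the exponents of $dL$ compare as follows.

| | Previous | This paper |
|---|---|---|
| Lower bound, adaptive oracles | $\tilde\Omega(d^{(1-\delta)/8})$ | $\tilde\Omega(d^{(1-\delta)/2})$ |
| Upper bound, time-consistent oracles | $O(d^{1-\delta})$ | $O(d^{(1-\delta)/2})$ |

Since the rows concern different oracles, they do not determine the complexity of either class. We do not prove Theorem 1 for time-consistent oracles, or a randomized version of Theorem 2 for adaptive ones.

**Problem setup.** We use the model of [YB26]. On a query $x$ in the unit ball, the oracle reports success if $x\in Q$. Otherwise it returns $g$ with $g^\top(y-x)<0$ for all $y\in Q$. An adaptive oracle may use the history to choose $g$. The learner keeps $M$ bits between rounds. Within a round it has fresh randomness and unlimited computation.

**Organization.** Section 2 explains the ideas. Section 3 gives the hard instance and the main steps of its analysis, which Section 4 completes. Appendix A proves Theorem 2.

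## 2 Technical overview

**Layers and frames.** We split the variables into about $P$ blocks of dimension $m\approx d/P$. Each block of the hidden point is a random linear function of the earlier blocks. Layer $q$ reveals the equations of block $q$ at increasing precision, over a range of about $L/P$ bits. Each increase forces the learner to move, and the deeper layers then restart in rescaled coordinates.

Nested layers come from [Bla24]. Nested precisions and the rescaling come from [YB26]. We use truncated digits where [YB26] use random perturbations of subspaces.

**One layer.** The digits that couple two consecutive layers carry roughly $\mu\approx m^2L/P$ bits. We show that a learner holding fewer bits about them can exploit only moves close to one subspace of dimension $m/2$. This follows the approach of the orthogonal vector game [MSSV22] and the blocking property [YB26]. The use of a single exceptional subspace and a maximum-volume basis follows [MNS26].

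The meaning of "close" deteriorates by a factor $\mathrm{poly}(d)$ per layer. Each step must therefore reveal about $P$ digits, although only one of them is needed in the argument. A learner who knew that digit in advance would save a factor $P$ in memory. We prevent this by choosing its position at random.

**Adding up the layers.** Comparing $\mu$ with the whole memory would give only $P\approx d^{(1-\delta)/3}$. To reach the square root, we must compare $P\mu$ with $M$. The obstacle is reuse: the learner might load a layer just before it is needed and then discard it.

Our oracle therefore sometimes omits the next $2^i-1$ layers, trying the values of $i$ in decreasing order. Omitted layers cannot be relearned. If the learner is prepared for all the short omissions at the end of this sequence, it must have carried that information throughout the preceding, longer omission. The recursion inside that omission then has less memory available. This is a pebbling argument, which we carry out with pointwise conditional entropies.

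**Notations.** Logarithms are in base two. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(y,\rho)$ for a closed ball, and $\mathbb B^n$ for the unit ball. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Put $B=d^8$ and $\lfloor y\rfloor_j=B^{-j}\lfloor B^jy\rfloor$, applied entrywise. Throughout, $d$ is sufficiently large.

We use the following standard fact. It follows from Cramer's rule applied to a largest minor of a basis matrix.

**Fact 3.** *Every $n$-dimensional subspace of a coordinate space has a basis with entries in $[-1,1]$ that restricts to the identity on some $n$ coordinates.*

## 3 Proof of the main result

We deduce Theorem 1 from the following statement.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $2\le P\le\sqrt d$ be an integer, let $L\ge120P^2\log^3d$, and suppose that*
$$M\le \frac{c\,d^2L}{P^2\log P},\qquad T\le\left(\frac{cL}{P^2\log P\log d}\right)^{P/2}.$$
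*For every randomized $M$-bit algorithm, there is an instance on which its first $T$ queries all fail with probability at least $9/10$.*

### 3.1 Construction of the hard instances

Set
$$m=\Big\lfloor\frac d{P+1}\Big\rfloor,\quad k=\lfloor m/2\rfloor,\quad \ell=P+2,\quad \tau=\lceil\log P\rceil+1,\quad\gamma=\frac1{20\tau},$$
$$R=\Big\lfloor\frac L{40P^2\tau\log d}\Big\rfloor,\qquad N=2\ell R\tau+2,\qquad \mu=\frac{m^2R\ell\log B}{1000}.$$
For small enough $c$, the hypotheses give
$$m\ge32,\quad R\ge\log d,\quad \epsilon\le B^{-(PN+\ell+1)},\quad M\le P\mu/8,\quad T<(R/2)^{P/2}.\tag{1}$$

**The feasible set.** Split the first $(P+1)m$ coordinates into blocks $x_0,\dots,x_P\in\mathbb R^m$. Let $x_{<q}$ consist of the blocks with index less than $q$. Put $\Gamma=([0,1)\cap B^{-\ell}\mathbb Z)^m$.

Sample $a_*$ uniformly from $\Gamma$. Independently, for $q=1,\dots,P$, sample a matrix $E_q\in\mathbb R^{m\times qm}$ with independent entries uniform in $[0,1/d)$. Define
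$$u_0=a_*/B,\qquad u_q=E_qu_{<q},\qquad Q=\mathbb B(u,\epsilon),$$
where unused coordinates of $u$ are zero. We write $E_{\ge q}=(E_q,\dots,E_P)$, which is empty for $q>P$.

**The tree.** Each node $v$ has a *layer* $q(v)$ and a *span* $t(v)$. Both equal $1$ at the root. A node is a leaf if its layer exceeds $P$.

An internal node with layer $q$ and span $t$ has $tR\tau$ ordered children, grouped into $tR$ consecutive *sweeps*. The children in a sweep have spans $2^{\tau-1},\dots,2,1$, in that order. The layer of a child is $q$ plus its span. Since $2^{\tau-1}\ge P$, every sweep starts with a leaf.

Put $j_0=(q-t)N+2$. The $i$-th child has the window of *positions*
$$I_i=j_0+2\ell(i-1)+\{0,\dots,\ell-1\}.$$
For $j\in I_i$, the number $j+\ell$ is at most $qN$ and precedes every later window. The *schedule* assigns to each non-root node an independent uniform position in its window.

**Frames and centers.** A node of layer $q$ carries an invertible *frame* $\zeta$ acting on $x_{<q}$, and a *center* $c$ with entries in $[0,1]$. At the root, $\zeta=BI$ and $c=a_*$. At an internal node, set
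$$W=E_q\zeta^{-1},\qquad F_j=B^j(W-\lfloor W\rfloor_j).$$
The entries of $F_j$ lie in $[0,1)$. A child with layer $q'$ and position $j$ receives
$$\zeta'x_{<q'}=\Big(\zeta x_{<q},\ \ \frac{B^j}{4d}\big(x_q-\lfloor W\rfloor_j\,\zeta x_{<q}\big),\ \ (B^{-\ell}x_p)_{q<p<q',\ p\le P}\Big),\tag{2}$$
$$c'=(c,a,0),\qquad a=\Big\lfloor\frac{\lfloor F_j\rfloor_\ell\, c}{4d}\Big\rfloor_\ell\in\Gamma.\tag{3}$$
We call $a$ the child's *target*. Every center thus has the form $(c^-,a,0)$, where $c^-$ is the parent's center. At the root, $c^-$ is empty and the target is $a_*$.

The child's frame depends on $E_q$ only through $\lfloor W\rfloor_j$. Its target depends on $E_q$ only through $\lfloor W\rfloor_{j+\ell}$.

**The oracle.** A leaf defines the polyhedron
$$K=\{x:\|\zeta x_{<q}-c\|_\infty\le3B^{-\ell}\}.$$
The oracle visits the leaves from left to right. On a query $x$, it advances until the current polyhedron excludes $x$, and returns the normal of the first violated inequality. After the last leaf it gives arbitrary valid answers.

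**Lemma 5.** *The set $Q$ lies in the unit ball and in every leaf polyhedron. Hence the oracle is valid.*

### 3.2 Hard runs and narrow situations

Fix the learner's random bits. A *state* $s$ is its memory together with the round number, or the symbol $\bot$ once $T$ queries have been answered. There are at most $T2^M+1$ states, and each $s\ne\bot$ determines a query $x(s)$.

A *situation* at a node of layer $q$ is a tuple $(s,\zeta,c^-,E_{\ge q})$. Together with a target $a\in\Gamma$ and a schedule below the node, it defines a *run*:

- At a leaf, answer queries and update $s$ until $s=\bot$ or $x(s)\in K$.
- At an internal node, run the children in order, using (2) and (3).

A run is defined for every target, whether or not that target is compatible with $u$. The actual interaction is the run at the root with target $a_*$.

**Definition 6.** The following notions are defined together, from the leaves upward. Put $\theta_q=B^{-\min(q,P+1)}$.

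1. A run at a leaf is *hard* if its initial state satisfies $s=\bot$ or $x(s)\notin K$.
2. A sweep is *good* if every child of the sweep that is entered in a narrow situation has a hard run. A run at an internal node is *hard* if at least half of its sweeps are good.
3. A target is *easy* for a situation if the run fails to be hard with probability greater than $\gamma$ over the schedule below the node.
4. A situation of layer $q$ is *narrow* if some linear subspace $U\subset\mathbb R^m$ of dimension at most $k$ is within distance $\theta_q$ of every easy target.

For each narrow situation fix such a $U$. For other situations put $U=\{0\}$.

Every situation at a leaf is narrow. If $s=\bot$, no target is easy. Otherwise, all easy targets lie within $3\sqrt mB^{-\ell}\le\theta_{P+1}$ of the corresponding block of $\zeta x(s)_{<q}$.

At internal nodes, a state chosen independently of $E_q$ almost always gives a narrow situation.

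**Proposition 7.** *Consider an internal node with layer $q$ and span $t$. Fix $s$, $c^-$, $E_{>q}$ and a frame with $\|\zeta\|_\infty\le B^{(q-t)N+1}$. Over the choice of $E_q$, the situation fails to be narrow with probability at most $2\cdot2^{-2t\mu}$.*

### 3.3 Accumulating memory across layers

Now condition on the whole schedule and consider the actual interaction. Let $s_v^{\rm in}$ and $s_v^{\rm out}$ be the states on entering and leaving $v$. For a child $w$ of $v$ with position $j$ and target $a_w$, define
$$Y_w=(Z_v,\lfloor W_v\rfloor_j),\qquad Z_w=(Y_w,a_w).$$
At the root, $Y$ is empty and $Z=a_*$.

For a discrete variable $X$, let $h(X\mid Y)=-\log p(X\mid Y)$, where the conditional probability is evaluated at the realized values. This is a nonnegative random variable. Set
$$\omega(v)=h\big(s_v^{\rm out}\mid Z_v,E_{\ge q(v)}\big).$$
Informally, $\omega(v)$ measures memory that is carried through $v$ but concerns data outside its subtree.

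**Proposition 8.** *For every schedule, with probability at least $99/100$, both of the following hold.*

1. *Every node satisfies $\omega(v)\le P\mu/4$.*
2. *In every sweep of every internal node $v$, the last child $w$ entered in a narrow situation satisfies*
$$\omega(w)\ge\omega(v)+\big(\tfrac34t(w)-1\big)\mu.$$

The child in part 2 exists because a sweep starts with a leaf. The proposition limits how many layers a path of such children can omit. These paths are therefore long, and hard runs make them branch at every step.

## 4 Missing proofs for Section 3

### 4.1 Validity of the oracle: proof of Lemma 5

Since $\|E_q\|_\infty\le1$, we have $\|u\|_\infty\le1/B$. Thus $Q$ lies in the unit ball. We show by induction that every node satisfies
$$\|\zeta\|_\infty\le B^{(q-t)N+1},\qquad\|\zeta u_{<q}-c\|_\infty\le2B^{-\ell}.\tag{4}$$
Both bounds hold at the root. For a child, the first part of (2) inherits them. The last part satisfies them because $\|u\|_\infty\le1$. The middle part equals
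$$\frac1{4d}\big(B^j(x_q-E_qx_{<q})+F_j\zeta x_{<q}\big).$$
Its operator norm is at most $(2B^j+d\|\zeta\|_\infty)/(4d)\le B^{qN+1}$, as required for a child of a layer-$q$ node. At $u$ it equals $F_j\zeta u_{<q}/(4d)$, and
$$\|F_j\zeta u_{<q}-\lfloor F_j\rfloor_\ell\,c\|_\infty\le2dB^{-\ell}+dB^{-\ell}.$$
After division by $4d$, the outer truncation in (3) adds at most $B^{-\ell}$. This proves (4).

At a leaf, $q-t\le P$. By (1), moving from $u$ to another point of $Q$ changes each frame coordinate by at most $\epsilon B^{PN+1}\le B^{-\ell}$. Hence $Q\subset K$. ∎

### 4.2 Narrowness: proof of Proposition 7

Consider a run at the given node. Call a position $j\in I_i$ *exposed* if, after the first $i-1$ children have been run, assigning $j$ to child $i$ would give it a narrow situation and an easy target. Put $r=\lceil tR\ell/20\rceil$.

**Lemma 9.** *If the node's target is easy, then with probability at least $\gamma/2$ over the schedule, at least $r$ positions are exposed.*

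*Proof.* Let $e_i$ count the exposed positions in $I_i$. It is determined by the part of the schedule belonging to the earlier children and their subtrees. Let $X_i$ indicate that child $i$ has a narrow situation and a run that is not hard.

Given that earlier part of the schedule, $X_i=1$ with probability at most $e_i/\ell+\gamma$. Successive conditioning gives
$$\mathbb E\exp\Big(\sum_i(X_i\ln2-e_i/\ell-\gamma)\Big)\le1.$$
Suppose the node's run is not hard and $\sum_ie_i<r$. Then $\sum_iX_i>tR/2$ and $\sum_i(e_i/\ell+\gamma)\le tR/10$, so the exponent is at least $R/5$. By Markov's inequality, this has probability at most $e^{-R/5}\le\gamma/2$. For an easy target, the run fails to be hard with probability greater than $\gamma$. ∎

Call $a^1,\dots,a^k\in\Gamma$ *separated* if each is at distance greater than $\theta_q$ from the span of the others.

**Lemma 10.** *Fix separated targets $a^1,\dots,a^k$, a schedule for each, and sets $J_1,\dots,J_k$ of $r$ positions each. The probability over $E_q$ that, for every $i$, all of $J_i$ is exposed in the run with target $a^i$ is at most $2B^{-mkr/4}$.*

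*Proof.* All $k$ runs use the same $W=E_q\zeta^{-1}$. Write $c^i=(c^-,a^i,0)$. Let $U_j^i$ be the subspace attached to the child's situation at position $j$ in run $i$. Earlier children use only digits preceding the window of $j$. Therefore $U_j^i$ is a function of $\lfloor W\rfloor_j$.

*Exposure constrains the next digit.* The child's target differs from $F_jc^i/(4d)$ by at most $2B^{-\ell}$ per coordinate. If $j$ is exposed in run $i$, then
$$\operatorname{dist}(F_jc^i,U_j^i)\le4d\big(\theta_{q+1}+2\sqrt mB^{-\ell}\big)\le8d\,\theta_q/B.\tag{5}$$
Let $A_j=\{i:j\in J_i\}$, and consider the space of matrices
$$\mathcal V_j=\Big\{\sum_{i\in A_j}y_i(c^i)^\top:\ y_i\perp U_j^i\Big\}.$$
The vectors $c^i$ inherit the separation of the $a^i$. Hence $X=\sum_iy_i(c^i)^\top$ satisfies $\|X\|_F\ge\theta_q\|y_i\|$ for each $i$. In particular, $\dim\mathcal V_j\ge|A_j|m/2$.

If (5) holds for all $i\in A_j$, then $|\langle X,F_j\rangle|\le8dk\|X\|_F/B$ on $\mathcal V_j$. The digit matrix $D_j=\lfloor F_j\rfloor_1$ has $\|F_j-D_j\|_F\le d/B$. It follows that
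$$|\langle X,D_j\rangle|\le5d^2\|X\|_F/B\qquad\text{for all }X\in\mathcal V_j.\tag{6}$$
The space $\mathcal V_j$ is determined by $\lfloor W\rfloor_j$, and the event (6) is determined by $\lfloor W\rfloor_{j+1}$.

*Uniform digits.* Suppose first that $W$ is uniform on one cell of the grid of side $B^{-j_0}$. Given $\lfloor W\rfloor_j$, the entries of $D_j$ are then independent and uniform on $\{0,1/B,\dots,1-1/B\}$.

Take the basis of $\mathcal V_j$ given by Fact 3. Its elements have Frobenius norm at most $d$. Condition on the entries of $D_j$ outside the distinguished coordinates. By (6), each distinguished entry must lie in an interval of length $10d^3/B$. Thus (6) has conditional probability at most
$$(11d^3/B)^{\dim\mathcal V_j}\le B^{-m|A_j|/4}.$$
Since $\sum_j|A_j|=kr$, all these events hold with probability at most $B^{-mkr/4}$.

*The actual distribution.* The matrix $W$ is uniform on $\Pi=[0,1/d)^{m\times qm}\zeta^{-1}$. Because $\|\zeta\|_\infty\le B^{j_0-1}$, every grid cell meeting $\Pi$ lies in
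$$[-d/B,\ 1/d+d/B]^{m\times qm}\,\zeta^{-1}.$$
The volume of this set is at most $(1+2d^2/B)^{d^2}\le2$ times that of $\Pi$. Summing over the cells proves the lemma. ∎

*Proof of Proposition 7.* Suppose the situation is not narrow. Choose $k$ easy targets spanning a parallelepiped of maximum volume. This volume is positive. For any $k-1$ of them, some easy target is farther than $\theta_q$ from their span. By maximality, so is the remaining chosen target. The chosen targets are therefore separated.

Draw $k$ independent schedules. By Lemma 9, with probability at least $(\gamma/2)^k$, each of the $k$ runs has $r$ exposed positions. A union bound over targets and position sets, followed by Lemma 10, gives
$$\Pr[\text{not narrow}]\le\left(\frac2\gamma\,|\Gamma|\binom{tR\tau\ell}r\right)^k2B^{-mkr/4}\le2B^{k(1+\ell m+r-mr/4)}.$$
Here we used $2/\gamma\le B$ and $\binom{tR\tau\ell}r\le(20e\tau)^r\le B^r$.

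For large $d$ we have $R\ge320$, so $\ell m\le mr/16$. Also $1+r\le mr/16$, since $m\ge32$. Finally $k\ge m/3$, so the bound is at most
$$2B^{-mkr/8}\le2B^{-m^2tR\ell/480}\le2\cdot2^{-2t\mu}.\qquad∎$$

### 4.3 The direct sum: proof of Proposition 8

Put $\sigma=\mu/8$, so that $\sigma\ge RP\log d$. We use three elementary properties of $h$.

- **(H1)** If $Y$ is a function of $Y'$, then $h(X\mid Y)\ge h(X\mid Y')-\sigma$, except with probability $2^{-\sigma}$.
- **(H2)** If $X$ takes at most $n$ values, then $h(X\mid Y)\le\log n+\sigma$, except with probability $2^{-\sigma}$.
- **(H3)** If $X'$ is a function of $(X,Y)$, then $h(X'\mid Y)\le h(X\mid Y)$.

The first two follow from Markov's inequality, because $\mathbb E[p(X\mid Y)/p(X\mid Y')]\le1$ and $\mathbb E[1/p(X\mid Y)]\le n$. The third is immediate.

For a child $w$ of $v$, the construction gives these dependencies:

- $Y_w$ determines the frame of $w$ and the center of $v$.
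- $Z_w$ is a function of $(Z_v,E_{q(v)})$, and hence of $a_*,E_1,\dots,E_{q(v)}$.
- $Z_w$ is a function of $Y_{w'}$ for every later sibling $w'$.
- $s_w^{\rm out}$ is a function of $(s_w^{\rm in},Z_w,E_{\ge q(w)})$.
- $s_v^{\rm out}$ is a function of $(s_w^{\rm out},Z_v,E_{\ge q(v)})$.

**A situation that is not narrow requires information.** Let $w$ be an internal node with layer $q$ and span $t$. We claim that, except with probability $2^{-\sigma}$, if its situation is not narrow then
$$h(s_w^{\rm in}\mid Y_w,E_{>q})>h(s_w^{\rm in}\mid Y_w,E_{\ge q})+t\mu.\tag{7}$$
When (7) fails, the realized state satisfies $p(s\mid Y_w,E_{\ge q})\le2^{t\mu}p(s\mid Y_w,E_{>q})$. The exceptional probability is therefore at most
$$2^{t\mu}\,\mathbb E\sum_sp(s\mid Y_w,E_{>q})\,\mathbf 1\big[(s,\zeta_w,c_w^-,E_{\ge q})\text{ is not narrow}\big].$$
The matrix $E_q$ is independent of $(Y_w,E_{>q})$. By (4) and Proposition 7, this expression is at most $2\cdot2^{-t\mu}\le2^{-\sigma}$.

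**The union bound.** By induction, an internal node of layer $q$ and span $t$ has at most $t(4R\tau)^{P+1-q}$ nodes in its subtree. The whole tree thus has at most $(4R\tau)^P$ nodes. For each node we use (7), one instance of (H2), and at most three fixed instances of (H1). The probability that any of them fails is at most $5(4R\tau)^P2^{-\sigma}\le1/100$. Assume that all of them hold.

**Part 1.** By (1), $\log T+1\le P\log R\le\sigma$. Hence (H2) gives
$$\omega(v)\le M+2\sigma\le P\mu/8+\mu/4\le P\mu/4.$$

**Part 2.** Let $w_i$ be the child of span $2^i$ in the sweep, and let $w_n$ be the last child with a narrow situation. For $i<n$, the situation of $w_i$ is not narrow. Write $q=q(w_i)$ and $s=s_{w_i}^{\rm in}=s_{w_{i+1}}^{\rm out}$. Since $q(w_{i+1})>q$,
$$\begin{aligned}
\omega(w_{i+1})&\ge h(s\mid Y_{w_i},E_{>q})-\sigma&&\text{by (H1)}\\
&\ge h(s\mid Y_{w_i},E_{\ge q})+2^i\mu-\sigma&&\text{by (7)}\\
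&\ge h(s\mid Z_{w_i},E_{\ge q})+2^i\mu-2\sigma&&\text{by (H1)}\\
&\ge\omega(w_i)+2^i\mu-2\sigma&&\text{by (H3)}.
\end{aligned}$$
For the last child of the sweep, (H1) and (H3) give
$$\omega(w_0)\ge h(s_{w_0}^{\rm out}\mid Z_v,E_{\ge q(v)})-\sigma\ge\omega(v)-\sigma.$$
Adding these inequalities and using $2n+1\le2^{n+1}$ yields
$$\omega(w_n)-\omega(v)\ge(2^n-1)\mu-(2n+1)\sigma\ge\big(\tfrac342^n-1\big)\mu.\qquad∎$$

### 4.4 Putting things together

*Proof of Theorem 4.* The state at the root is fixed. By Proposition 7, the root's situation is narrow except with probability $2\cdot2^{-2\mu}$.

The target $a_*$ is independent of this situation. A unit normal to $U$ has a coordinate of magnitude at least $1/\sqrt m$. Conditioning on the other coordinates of $a_*$ gives
$$\Pr[\operatorname{dist}(a_*,U)\le1/B]\le(2\sqrt m+1)/B.$$
If $a_*$ is not easy, the root's run is hard with probability at least $1-\gamma\ge39/40$. Thus, with probability at least $9/10$, the root's run is hard and both conclusions of Proposition 8 hold.

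On this event, select a subtree as follows. Start with the root. For each selected internal node, select the last narrow child in each of its good sweeps. Every selected node has a hard run, so every selected internal node has at least $R/2$ selected children.

Consider a selected leaf at depth $n$. The spans of the non-root nodes on its path sum to at least $P$. Proposition 8 gives
$$(\tfrac34P-n)\mu\le\omega(\text{leaf})\le P\mu/4,$$
so $n\ge P/2$. There are therefore at least $(R/2)^{P/2}>T$ selected leaves.

Each selected leaf either rejects a query or is entered in state $\bot$. Hence the state $\bot$ is reached, and all $T$ queries are rejected. This holds with probability at least $9/10$ for every choice of the learner's random bits. Averaging gives a fixed instance with the same guarantee. ∎

*Proof of Theorem 1.* Put $\kappa=d^{1-\delta}$ and $P=\lfloor\sqrt\kappa/\log^2d\rfloor$. If $P\ge2$, the hypotheses of Theorem 4 hold because $L\ge d$. Its base satisfies
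$$\frac{cL}{P^2\log P\log d}\ge\frac{4L}d\ge(dL)^{1/\log d},$$
which gives the first bound.

For the second bound, take $P=\lfloor\sqrt{c\kappa/\log d}\rfloor$. If $\delta>0$ is fixed or $L\ge d^2$, then $\kappa\le L^{1-\Omega(1)}$. For $P\ge2$, Theorem 4 applies with base at least $L/(\kappa\log d)=(dL)^{\Omega(1)}$.

If $P<2$ in either case, a memory-independent bound suffices. Let $Q$ be a cube of half-side $\epsilon$ whose center is uniform in $[-1/(2\sqrt d),1/(2\sqrt d)]^d$, and answer with facet normals. For fixed random bits, at most $(2d)^T$ points can occur among the first $T$ queries. Each lies in $Q$ with probability at most $(2\epsilon\sqrt d)^d$. Therefore $T=\Omega(dL/\log d)$. ∎

## A The algorithm: proof of Theorem 2

The method of [BZJ23b] recurses on the dimension and recovers earlier answers by replaying its computation. We recurse on both dimension and precision. Calls of lower dimension let us store a point in about $dL/P^2$ bits, and each level stores $O(d/P)$ such points.

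Notation in this appendix is local. Besides John's theorem, we use two standard facts.

- A halfspace whose boundary contains the centroid of a convex body contains at most a $1-1/e$ fraction of its volume [Grü60].
- Let $\mathcal E$ be an ellipsoid in dimension at most $2d$. Suppose the boundary of a halfspace $H$ meets the concentric copy of $\mathcal E$ scaled by $1/(4d)$. Then $\mathcal E\cap H$ lies in an ellipsoid of volume at most $e^{-\Omega(1/d)}\operatorname{vol}\mathcal E$ [GLS88, §3.3].

### A.1 The recursion

Let $\mathbb B(u,\epsilon)\subset Q$, and suppose that no query succeeds. Set
$$b=\lceil L/P+100\log(dL)\rceil=O(L/P),\qquad\eta=2^{-b},\qquad\epsilon_h=\frac\epsilon8\Big(1+\frac h{2P}\Big).$$
For $V\subset[d]$, a call $\mathrm{Sep}(V,R,x)$ at depth $h$ defines a vector $g\in[-1,1]^d$ with
$$g^\top(x-u)\ge R\|g_V\|+\epsilon_h.\tag{8}$$
It returns one requested coordinate of $g$, with $O(L)$ bits. The points it queries do not depend on which coordinate is requested. For the top call $\mathrm{Sep}([d],1,0)$, inequality (8) contradicts $\|u\|\le1$. It therefore suffices to implement $\mathrm{Sep}$.

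If $V=\emptyset$ or $R\le\epsilon/2$, use the normalized oracle answer at $x$, or $x/\|x\|$ when $\|x\|>1$. This vector has $g^\top(x-u)\ge\epsilon$, which leaves room for rounding.

Otherwise let $n=|V|$ and $m=\min(n,\lceil d/P\rceil)$. For $y_0\in\mathbb R^V$ with $\|y_0\|\le5$, we use two kinds of subcall:

- a *fine* call $\mathrm{Sep}(V,\eta R,x+Ry_0)$;
- a *coarse* call $\mathrm{Sep}(V\setminus S,8R,x+Ry_0)$, where $S\subset V$ and $|S|=m$.

A branch contains at most $P$ calls of each kind. All radii and points have magnitude $2^{O(P)}$.

An affine function $f$ on $\mathbb R^V$ is a *cut* if, for some weight $\omega\ge0$ and some subcall output $g$,
$$f(y)+\eta^2/2\le\omega\big(g^\top(x+Ry-u)-\epsilon_{h+1}\big)\qquad\text{for all }\|y\|\le1.\tag{9}$$
No subcall is needed when $\omega=0$. By (8), the following are cuts.

| Source | $\nu$ | $f(y)$ | $\omega$ |
|---|---|---|---|
| Fine call | $g_V/\lVert g_V\rVert$ | $\nu^\top(y-y_0)+\eta/2$ | $1/(R\lVert g_V\rVert)$ |
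| Coarse call | $g_S/\lVert g_S\rVert$ | $\nu^\top(y-y_0)-\eta^2$ | $1/(R\lVert g_S\rVert)$ |
| Unit ball | any unit vector | $\nu^\top y-3/2$ | $0$ |

The constant $-1$ is also a cut. We round coefficients to multiples of $\eta^5$, which preserves (9). If a denominator in the table is zero, the subcall's output already satisfies (8) for the current call, and we return it.

### A.2 Short descriptions of points

**Lemma 11.** *Let $\mathbb B(y,\rho)\subset\mathbb B(0,4.5)$ with $\rho\ge\eta d^{-11}$. Using $O(d\log d)$ coarse cuts, one can find a convex set $C\subset\mathbb B(y,\rho)$ such that:*

1. *$C$ is within $\rho/8$ of an affine subspace of dimension $m$;*
2. *at every point of $\mathbb B(y,\rho)\setminus C$, one of the cuts is at least $\rho d^{-5}$.*

*Given $y$ and $\rho$, the set and the arguments of these calls take $O(d^2\log^2d)$ bits.*

*Proof.* Rescale the ball to the unit ball and start with $C=\mathbb B^n$. Put $\beta=d^{-5}$ and $C^+=C+\beta\mathbb B^n$.

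Suppose $C\ne\emptyset$ and, for some $S$ of size $m$, the body $C^+$ has width at least $1/(4d^2)$ in every direction supported on $S$. Round its centroid $z$ to a point $\tilde z$ of the grid $d^{-7}\mathbb Z^n$, and take the coarse cut there. Intersect $C$ with $\{p:\tilde\nu^\top(p-\tilde z)\le2\beta\}$, where $\tilde\nu$ is the normal rounded to the same grid. The rescaled cut is at least $\beta$ at every removed point. This gives part 2.

The new $C^+$ lies in the old one and in $\{p:\nu^\top(p-z)\le4\beta\}$. A one-dimensional marginal of a convex body has density at most the dimension divided by the width. Hence the volume of $C^+$ is multiplied by at most $1-1/e+16d^3\beta\le2/3$. A nonempty $C^+$ contains a ball of radius $\beta$, so the process stops after $O(d\log d)$ steps.

Suppose it stops with $C\ne\emptyset$. Let $U$ be the span of the $m$ longest axes of the John ellipsoid of $C^+$, and let $s_m$ be the $m$-th semiaxis. Fact 3 gives a set $S$ such that every unit vector supported on $S$ has projection of norm at least $1/d$ on $U$. The stopping rule then implies $2s_m/d<1/(4d^2)$. By John's theorem, $C$ is within $ds_m<1/8$ of a translate of $U$. ∎

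By part 1, a maximal $(2\rho/5)$-separated subset of $C$ has $2^{O(m)}$ points. Round these points to $O(b)$ bits per coordinate, with error at most $\rho/100$. The balls of radius $\rho/2$ around them cover $C$.

Iterating from $\mathbb B(0,2)$ defines a tree of balls inside $\mathbb B(0,4.5)$. Time consistency makes this tree the same on every traversal. Given $\|y\|\le2$ and $\rho\ge\eta d^{-11}$, we descend through balls containing $y$ and obtain one of two outcomes:

- a cut with $f(y)\ge\rho d^{-5}$; or
- a path, described by $O(mb)$ bits, to a center within $\rho$ of $y$.

We call such a path a *code*. It is decoded by repeating the traversal.

### A.3 Eliminating the unit ball

We proceed in stages $r=1,1/2,\dots,\eta$. A stage stores codes for points $y_0,\dots,y_m$, all zero in the first stage. They define
$$\pi(c,w)=y_0+d^3\sum_{i=1}^mc_i(y_i-y_0)+rw,\qquad(c,w)\in\mathbb R^m\times\mathbb R^n.$$
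We can evaluate $\pi$, or compute $f\circ\pi$ for an affine $f$, by decoding one point at a time.

Put $\Omega=\mathbb B^m\times\mathbb B^n$ and $\Delta=\eta^2\mathbb B^m\times d^{-17}\mathbb B^n$. The stage maintains an ellipsoid $\mathcal E=z+A\mathbb B^{m+n}$, with $A$ lower triangular. It represents the compact convex set
$$K=\pi\big(\{p\in\Omega:p+\Delta\subset\mathcal E\}\big).$$
Each stage starts with $\mathcal E=2\mathbb B^{m+n}$, so that $K=\pi(\Omega)$. The process ends as soon as $K=\emptyset$.

Let $\mathcal E'=z+A\mathbb B^{m+n}/(4d)$. A cut $f$ is *useful* if $f(\pi p)\ge rd^{-15}$ for some $p\in\mathcal E'$.

**Applying a useful cut.** Apply the ellipsoid update to the halfspace $\{f\circ\pi\le f(\pi p)\}$. The linear part of $f\circ\pi$ is at most $2(d^4\eta^2+rd^{-17})\le rd^{-15}$ on $\Delta$. The new represented set therefore contains $K\cap\{f\le0\}$.

Next, while $K\ne\emptyset$ and $\mathcal E'$ contains a point $p$ with $\|p\|>2$, apply the update to $\{p':p^\top(p'-p)\le0\}$. This halfspace contains $\Omega+\Delta$, so no point of $K$ is lost. These updates require no queries.

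If $K$ is still nonempty, then $\|z\|\le2$, $\|A\|\le8d$ and $\Delta\subset\mathcal E-z$. Inflate $\mathcal E$ by $1+d^{-5}$. Round the first $m$ rows of $(z,A)$ to multiples of $\eta^3$, and the other rows to multiples of $d^{-30}$. The resulting displacements lie in $d^{-10}\Delta$. Thus the rounded ellipsoid contains $\mathcal E$, and its volume is larger by a factor of only $e^{O(d^{-4})}$.

By triangularity, the ellipsoid takes $O(m^2b+d^2\log d)$ bits. Comparing its volume with that of $\Delta$ shows that a stage applies $O(d^2b)$ useful cuts.

**Finding a useful cut.** Put $z_0=z$, $z_i=z+Ae_i/(4d)$ and $\rho=rd^{-10}$.

1. If some $\|\pi z_i\|>2$, the unit-ball cut in that direction is useful.
2. Otherwise, if $r=\eta$, the fine cut at $\pi z_0$ is useful.
3. Otherwise, apply Lemma 11 to $\mathbb B(\pi z_0,\rho)$ and test whether any of its cuts is useful. Also try to encode each $\pi z_i$ to precision $\rho$, one at a time. A failed encoding gives a useful cut.

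**Changing stage.** Suppose no useful cut is found. Let $G$ have columns $G_i=\pi z_i-\pi z_0$, so that $\pi(\mathcal E')=\pi z_0+G\mathbb B^{m+n}$. The $(m+1)$-st singular value of $G$ is less than $\rho$. Otherwise, the set $C$ of Lemma 11 would contain an $(m+1)$-dimensional ball of radius $\rho$, contradicting part 1.

Following the column-swapping idea of [GE96], find a set $I$ of $m$ columns such that no single swap more than doubles their volume. Start with $m$ of the last $n$ columns. Their volume is at least $(\eta d^{-19})^m$, since $\Delta\subset\mathcal E-z$. Hence $O(mb)$ swaps suffice. Each test needs only an $m\times m$ Gram matrix.

We claim that every column has the form
$$G_j=G_I\xi+e,\qquad\|\xi\|_\infty\le2,\quad\|e\|\le2\sqrt{m+1}\,\rho,$$
with $e$ orthogonal to the selected columns. Let $j\notin I$. Swapping $i$ for $j$ multiplies the volume by at least $|\xi_i|$, which proves the first bound. By the singular value bound, some column $i\in I\cup\{j\}$ is within $\sqrt{m+1}\rho$ of the span of the other $m$. Thus
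$$\|e\|\operatorname{vol}(I)=\operatorname{vol}(I\cup\{j\})\le\sqrt{m+1}\rho\cdot2\operatorname{vol}(I).$$

Consequently, every point of $\pi(\mathcal E)$ is within $16d^2\rho$ of a point $\pi z_0+G_I\xi$ with $\|\xi\|\le12d^2$. Use the codes of $\pi z_0$ and $(\pi z_i)_{i\in I}$ to define the next map $\pi'$. The total error, including coding errors, is at most $d^3\rho\le r/2$. Hence $K\subset\pi'(\Omega)$.

The last stage always finds a useful cut. We therefore obtain sets and cuts with
$$K_0=\mathbb B^n,\qquad K_t\cap\{f_t\le0\}\subset K_{t+1},\qquad K_{t_*}=\emptyset,\qquad t_*=O(d^2b^2),$$
where $f_t=-1$ at stage changes.

### A.4 The output and its cost

We combine the cuts by a backward pass, as in the ellipsoid certificates of [NOR10]. Put $\psi_{t_*}=f_{t_*}=-1$, and suppose that $\psi_{t+1}\ge-(t_*-t-1)\eta^4$ on $K_{t+1}$. Then $\max(\psi_{t+1},f_t)$ satisfies the same bound on $K_t$. By the minimax theorem, so does $(1-\lambda_t)\psi_{t+1}+\lambda_tf_t$ for some $\lambda_t\in[0,1]$.

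Round $\lambda_t$ and the resulting coefficients to multiples of $\eta^5$ to define $\psi_t$. All the sets lie in $\mathbb B(0,d^5)$, so rounding costs at most $\eta^4$ and the induction continues. To find $\lambda_t$, replay the forward process up to step $t$, and compute $\psi_{t+1}\circ\pi$ and $f_t\circ\pi$.

Unwinding the recursion gives a convex combination with $\sum_t\alpha_tf_t\ge-2t_*\eta^4\ge-\eta^2/4$ on $\mathbb B^n$. By (9),
$$\sum_t\alpha_t\omega_t\big(g_t^\top(x+Ry-u)-\epsilon_{h+1}\big)\ge\eta^2/4\qquad\text{for all }\|y\|\le1.$$
Hence $Z=\sum_t\alpha_t\omega_t\ge2^{-O(L)}$. Minimizing over $y$ shows that $g=Z^{-1}\sum_t\alpha_t\omega_tg_t$ satisfies (8) with $\epsilon_{h+1}$ in place of $\epsilon_h$.

All outputs are rounded to one common $O(L)$-bit grid, so $\omega_t\le2^{O(L)}$. We can therefore accumulate $Z$ and one coordinate of the numerator during the backward pass with $O(L)$ bits. The slack $\epsilon_{h+1}-\epsilon_h$ absorbs the final rounding.

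A call stores $O(m)$ codes, one ellipsoid, $O(1)$ Gram matrices, $O(1)$ vectors with $O(b)$-bit entries, and the data of Lemma 11. Norms of subcall outputs are accumulated one coordinate at a time. The point $x$ is represented by the offsets on the stack. The total memory is
$$O\big(P(m^2b+db+d^2\log^2d+L)\big)=O(d^2L/P^2),$$
using $m\le\lceil d/P\rceil$, $P\le\sqrt d$ and $L\ge P^3\log^2d$. Including all decoding and replay, each call makes $\mathrm{poly}(d,L)$ subcalls. The depth is at most $2P$, so there are $(dL)^{O(P)}$ queries. ∎
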